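\documentclass[10pt,a4paper]{llncs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\Reserve}{\textsc{Reserve}\xspace}
\newcommand{\Alg}{\textsc{Alg}\xspace}
\newcommand{\Opt}{\textsc{Opt}\xspace}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Exact Competitive Ratios for Buffer Minimization on Complete Multipartite Graphs and on $K_3+e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study online buffer minimization with conflicts. Machines are the vertices of a graph, adjacent machines cannot work simultaneously, and the cost of a schedule is the largest backlog that any machine ever holds. Work is released either in blocks (the original model) or at unit rate (the flow model). Except where stated otherwise, the algorithm knows the optimal buffer size.

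We determine the competitive ratio of complete multipartite graphs in both models. With $\mu\ge1$ classes of size one and $p\ge1$ larger classes, the ratio in the original model is
\[
\max_{0\le q<\mu}\Big\{H_{p+q}+\frac{p+q(H_{\mu-1}-H_q)}{p+q}\Big\}=\ln(\mu+\mathrm{e}p)+\gamma+O\Big(\frac1{\mu+p}\Big).
\]
If there are at least three classes, the ratio in the flow model is smaller by exactly $1/2$. For $\mu\ge3$ this improves both the upper and the lower bounds known before. We also prove that a triangle with a pendant edge has ratio exactly $9/4$ in the original model. These ratios are achieved deterministically, and the lower bounds hold for randomized algorithms. This closes both gaps left by Haas, Schmitt and van Stee, and it identifies all graphs with ratio below $9/4$ in the original model.
\end{abstract}

\section{Introduction}

Two machines that depend on a common resource have to take turns, and work that reaches a waiting machine must be stored. In the \emph{buffer minimization problem}, such dependencies are the edges of a \emph{conflict graph}. At each moment a scheduler runs an independent set of machines, each of which removes load from its own buffer at rate 1. The scheduler tries to keep the peak load of the fullest buffer small.

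An online scheduler does not see future arrivals. Its \emph{competitive ratio} is the factor by which its buffers must exceed those of the best offline schedule. Following Chrobak et al.~\cite{CCINSW}, the ratio is called \emph{weak} if the scheduler is told the offline buffer size, and \emph{strong} otherwise. Without a qualifier we always mean the weak ratio. There are two models of arrival. In the \emph{original model}~\cite{CCINSW}, a job adds its whole size to a buffer at once. In the \emph{flow model} of H\"ohne and van Stee~\cite{HS}, every machine receives load at rate 0 or 1.

Haas, Schmitt and van Stee~\cite{HSS} recently studied complete partite graphs and graphs with four vertices. Two gaps remained. For complete $k$-partite graphs, the bounds in both models differ by up to almost 1 when many classes consist of a single machine. For $K_3+e$, the triangle with a pendant edge, the ratio in the original model was only known to lie between $13/6$ and $9/4$. We close both gaps.

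The result on partite graphs rests on one observation. If a class has at least two machines, then reducing the load of one of them below the offline buffer size can be a waste of time. The adversary may next send load to another machine of the class and serve both in parallel. Our algorithm therefore leaves this load in place as long as there is other work. Our lower bound shows that every algorithm can eventually be forced to do the same, and it exploits the resulting imbalance.

\subsection{Related Work}

Chrobak et al.~\cite{CCINSW} introduced the problem and proved that every graph has a finite strong ratio; see Rote~\cite{Rote} for a connection to pursuit games. They showed that the complete graph $K_n$ has ratio $H_n$, the $n$-th harmonic number. They also showed that \Greedy, which prefers fuller machines, is $(H_{k-1}+1)$-competitive on complete $k$-partite graphs. For $K_4-e$ and $K_3+e$ they bounded the strong ratio by $5/2$, and they announced a weak ratio of 2 for the first graph and a lower bound of $13/6$ for the second.

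H\"ohne and van Stee~\cite{HS} considered paths. In particular, they proved that the path $P_4$ on four vertices has ratio $9/4$ in the original model and $4/3$ in the flow model.

The closest work is that of Haas, Schmitt and van Stee~\cite{HSS}. In the flow model they settled complete graphs, complete bipartite graphs and the remaining graphs on four vertices. For complete $k$-partite graphs with $k\ge3$ and $\mu\ge1$ classes of size one, they placed the ratio between $H_{k-1}-\frac12+\frac{k-\mu}{k-1}$ and $H_{k-1}+\frac12$, and they showed that the upper value is exact for $\mu=0$. Their lower bounds adapt an unpublished construction of Chrobak, which gives values larger by $1/2$ in the original model. For $K_3+e$ in the original model they proved the lower bound $13/6$ and gave a $9/4$-competitive algorithm. We use several ideas from \cite{CCINSW,HSS} and point them out where they occur.

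\subsection{Results}

For integers $p,\mu\ge1$, and with $H_0=0$, let
\begin{equation}\label{eq:R}
R(p,\mu)=\max_{0\le q\le\mu-1}\Big\{H_{p+q}+\frac{p+q(H_{\mu-1}-H_q)}{p+q}\Big\}.
\end{equation}
Table~\ref{tab:results} compares our results with the earlier bounds. The complete partite graphs that it omits (those with $p=0$, $\mu=0$ or $k=2$) were already solved, see~\cite[Table~1]{HSS}. So the ratio is now known in both models for every complete partite graph and every graph on four vertices.

\begin{table}[ht]
\caption{Weak competitive ratios. The first two rows concern complete $k$-partite graphs with $k\ge3$ that have $\mu\ge1$ classes of size one and $p=k-\mu\ge1$ larger classes. The exact values hold for deterministic and for randomized algorithms.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llllll}
Graph & Model & Earlier LB & Earlier UB & Exact value & Theorems\\ \hline
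$k$-partite & original & $H_{k-1}+\frac{p}{k-1}$ (see \cite{HSS}) & $H_{k-1}+1$ \cite{CCINSW} & $R(p,\mu)$ & \ref{thm:UB}, \ref{thm:LB}\\
$k$-partite & flow & $H_{k-1}-\frac12+\frac{p}{k-1}$ \cite{HSS} & $H_{k-1}+\frac12$ \cite{HSS} & $R(p,\mu)-\frac12$ & \ref{thm:UB}, \ref{thm:LB}\\
$K_3+e$ & original & $13/6$ \cite{HSS} & $9/4$ \cite{HSS} & $9/4$ & \ref{thm:pawUB}, \ref{thm:pawLB}
\end{tabular}
\end{table}

For partite graphs, the new value is strictly below the earlier upper bound whenever $\mu\ge2$, and strictly above the earlier lower bound whenever $\mu\ge3$. For example, the flow ratio of $K_5-e$ was known to lie in $[5/3,7/3]$, and it equals $7/4$. Up to $O(1/k)$, the earlier bounds in the original model are $H_k+p/k$ and $H_k+1$, whereas the true value is $H_k+\ln(1+(\mathrm{e}-1)p/k)$.

We derive two further results for the original model. The connected graphs with ratio below $9/4$ are exactly $K_1,\dots,K_4$, the complete bipartite graphs and the graphs $K_{1,1,n}$ (Corollary~\ref{cor:class}). Also, the strong ratio of $K_4-e$ is at least $19/9$, while its weak ratio is 2 (Theorem~\ref{thm:strong}). Thus \eqref{eq:R} cannot in general be achieved without knowing the optimal buffer size.

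\section{Preliminaries}

We largely use the notation of~\cite{HSS}. Inputs are scaled so that the optimal buffer size is 1, and all buffers start empty. We call an input \emph{feasible} if some schedule serves it with buffers of size 1, and \Opt denotes any such schedule. A feasible input can be extended to one whose optimum is exactly 1: after a long pause, release a unit job, or send flow to two adjacent machines for two time units. Hence a deterministic algorithm is $\rho$-competitive if and only if its loads are at most $\rho$ on all feasible inputs.

\begin{definition}
At a given time, $a_v$ and $z_v$ denote the loads of machine $v$ under the online algorithm \Alg and under \Opt. The \emph{delay} of $v$ is $d_v=a_v-z_v$. For a set $K$ of machines, $a(K)$, $z(K)$ and $d(K)$ are the corresponding sums.
\end{definition}

Thus $d_v\le a_v\le d_v+1$, and the arrival of a job changes no delay. As in~\cite{HSS}, a schedule may share time among independent sets. It then assigns \emph{speeds} to the machines, and the speeds in any clique add up to at most 1. A machine is \emph{busy} if it has positive load or is receiving flow. A busy machine processes load at a rate equal to its speed.

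An input consists of finitely many jobs or, in the flow model, of finitely many intervals of flow.\footnote{Allowing arbitrary measurable flows does not change the ratio of a graph, which is an infimum over algorithms. Cut time into slots of length $\delta$, and replay the load of each slot at rate 1 from the start of the next slot. For any choice of speeds, this changes each load by at most $\delta$. A $\rho$-competitive algorithm, scaled by $1+\delta$ and applied to the replayed input, therefore keeps the true loads at most $\rho(1+\delta)+\delta$.} All our invariants are proved with the following lemma.

\begin{lemma}\label{lem:inv}
Let $F$ be a right-continuous function of time that is Lipschitz between finitely many jumps, all of them downward. If $F\le0$ initially, and $F'\le0$ at almost every time at which $F>0$, then $F\le0$ at all times.
\end{lemma}
\begin{proof}
Suppose $F(t)>0$, and let $t_0$ be the supremum of the earlier times with $F\le0$. Then $F(t_0)\le0$, as there are no upward jumps. Since $F>0$ on $(t_0,t]$, the function does not increase on $[t_0,t]$, a contradiction.
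\end{proof}

\subsection{Inputs for Both Models}

In lower bounds, \Alg may be randomized, and $a_v$ then denotes the \emph{expected} load. This number is determined by the input so far, so an oblivious adversary can use it to choose the continuation. If \Alg is $\rho$-competitive, then $a_v\le\rho$ on every feasible input.

A \emph{step on} a set $U$ of machines lasts one time unit and gives one unit of load to each machine in $U$. The load is a job at the start of the step in the original model, and a flow throughout the step in the flow model. Loads at the end of a step are measured before the next arrivals. If \Opt is empty on $U$ at the start, its loads remain at most 1 during the step. For every clique $C$,
\begin{equation}\label{eq:step}
\text{a step on $U$ changes $a(C)$ by at least $|U\cap C|-1$.}
\end{equation}

Let $K$ be a clique of at least two machines on which \Opt is empty. A \emph{round on $K$} is a step on $K$ followed by $|K|-2$ time units without arrivals. A round increases $a(C)$ by at least 1 for every clique $C\supseteq K$. For any $v\in K$, \Opt can spend the round on the machines of $K\setminus\{v\}$, one after another. We then say that \Opt \emph{leaves} $v$. It ends with $z_v=1$, and all its other loads are as before the round. The loads of \Alg do not depend on which machine \Opt leaves.

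The next lemma is the lower bound for complete graphs from~\cite{CCINSW,HSS}, started with nonempty buffers.

\begin{lemma}\label{lem:finish}
Let \Alg be $\rho$-competitive. Suppose that at some time \Opt is empty on a clique $K$ of $N$ machines, and $a(K)\ge w$. Then $\rho\ge H_N+w/N$ in the original model. In the flow model, $\rho\ge H_N+w/N-1/2$ if $N\ge2$.
\end{lemma}
\begin{proof}
Play a round on $K$, let \Opt leave a machine $v\in K$ with smallest $a_v$ after the round, and remove $v$ from $K$. The average online load on $K$ grows by at least the reciprocal of the old size of $K$, and \Opt is empty on the new $K$.

In the original model, repeat until one machine remains. Its load is at least $w/N+H_N-1$, and we give it a unit job. In the flow model, stop when two machines remain. Their average load is at least $w/N+H_N-3/2$. Two time units of flow on both raise this average by at least 1, while \Opt runs both at speed $1/2$.
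\end{proof}

\section{Complete Partite Graphs}\label{sec:partite}

In this section $G$ is a complete $k$-partite graph with classes $V_1,\dots,V_k$. There are $\mu\ge1$ \emph{singletons}, which are classes with one machine, and $p=k-\mu\ge1$ \emph{large} classes. For $0\le q\le\mu$ put
\[
s_q=H_{\mu-1}-H_q,\qquad f(q)=H_{p+q}+\frac{p+qs_q}{p+q}.
\]
We will often use that $s_{\mu-1}=0$, that $\mu s_\mu=-1$, and that
\begin{equation}\label{eq:s}
qs_q+1=qs_{q-1}\qquad(1\le q\le\mu).
\end{equation}
We begin by locating the maximum in~\eqref{eq:R}. Here $\gamma$ is Euler's constant.

\begin{lemma}\label{lem:f}
Let $q^*\le\mu-1$ be the least $q\ge0$ with $s_q\le1$. Then $R(p,\mu)=f(q^*)=\max_{0\le q\le\mu}f(q)$. Moreover, $R(p,\mu)=\ln(\mu+\mathrm{e}p)+\gamma+O(1/k)$, uniformly in $p$ and $\mu$.
\end{lemma}
\begin{proof}
Let $1\le q\le\mu$, $N=p+q$ and $s=s_{q-1}$. By~\eqref{eq:s} we have $f(q)=H_{N-1}+s+p(1-s)/N$, while $f(q-1)=H_{N-1}+s+p(1-s)/(N-1)$. Hence
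\begin{equation}\label{eq:diff}
f(q-1)-f(q)=\frac{p(1-s_{q-1})}{(p+q)(p+q-1)}.
\end{equation}
Since $s_q$ decreases in $q$, the first claim follows.

Now let $N=p+q^*$. Then $f(q^*)=H_N+1-q^*(1-s_{q^*})/N$. The choice of $q^*$ and~\eqref{eq:s} give $0\le q^*(1-s_{q^*})\le1$, so
\begin{equation}\label{eq:sandwich}
H_{p+q^*-1}+1\le R(p,\mu)\le H_{p+q^*}+1.
\end{equation}
We have $s_q\ge\ln(\mu/(q+1))$ for $q\le\mu-1$, and $s_q\le\ln(\mu/q)$ for $q\ge1$. Therefore $|q^*-\mu/\mathrm{e}|\le1$, and~\eqref{eq:sandwich} gives the estimate.
\end{proof}

This also justifies the comparison with the earlier bounds. For $\mu\ge2$ we have $s_{\mu-2}=1/(\mu-1)\le1$, so~\eqref{eq:sandwich} gives $R(p,\mu)\le H_{k-2}+1$. The earlier lower bound is $f(\mu-1)$, which by~\eqref{eq:diff} is less than $f(\mu-2)$ when $\mu\ge3$.

\subsection{Upper Bound}

The \emph{height} of class $j$ is $A_j=\max_{v\in V_j}a_v$. Let $g_j=1$ if some machine of $V_j$ with load $A_j$ is receiving flow, and $g_j=0$ otherwise. In the original model $g_j$ is always 0. Put $\theta_j=0$ for singletons and $\theta_j=1$ for large classes. Class $j$ is \emph{urgent} if $A_j>\theta_j$, or if $A_j=\theta_j$ and $g_j=1$. Running a class means running all its machines. The following algorithm extends \textsc{PrioCenter}, the algorithm of~\cite{HSS} for $K_4-e$ in the flow model.

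\medskip
\begin{algorithm}[H]
\KwData{complete partite graph with $p\ge1$ large classes}
\eIf{some class is urgent}
{among the urgent classes, take those with lexicographically largest $(A_j,g_j)$ and run them at equal speeds adding up to 1\;}
{run every large class at speed $1/p$\;}
\caption{\Reserve}
\end{algorithm}
\medskip

To see that this rule defines a schedule, keep the prescribed speeds for a short time in which the input does not change. All $g_j$ stay the same. Heights with $g_j=1$ do not fall, heights with $g_j=0$ do not rise, and the selected urgent classes remain tied. So the rule keeps prescribing the same speeds for a positive time. Should switching times accumulate, the loads converge and the schedule continues from the limit.

Fix a feasible input and a schedule \Opt. Define the \emph{class delay} by
\[
D_j=\begin{cases}d_v&\text{if }V_j=\{v\},\\ \max\{0,\max_{v\in V_j}d_v\}&\text{if $V_j$ is large,}\end{cases}
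\]
and write $D(J)=\sum_{j\in J}D_j$. Then $D_j\le A_j\le D_j+1$, and $D_j$ is a Lipschitz function of time. The analysis of \Greedy in~\cite{CCINSW} truncates the delays of all classes at zero. For the exact ratio we need to keep the negative delays of singletons.

Let $x_j$ be the speed at which \Reserve runs class $j$, and let $y_j$ be the largest speed of a machine of $V_j$ under \Opt. Then $\sum_jx_j=1$ and $\sum_jy_j\le1$.

\begin{lemma}\label{lem:rate}
At almost every time, $D_j'\le y_j-x_j$ holds for every class $j$ that is not running, or is urgent, or has $D_j>0$.
\end{lemma}
\begin{proof}
We always have $d_v'\le y_j$ for $v\in V_j$, and $d_v'\le y_j-x_j$ if $v$ is busy under \Reserve. Almost everywhere, a maximum of finitely many Lipschitz functions has the same derivative as each function that attains it. This settles the case $x_j=0$. In the other cases it suffices to find a busy machine $v\in V_j$ with $d_v=D_j$.

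If $D_j>0$, any machine attaining $D_j$ has positive load. An urgent singleton is busy by definition. An urgent large class with $D_j=0$ contains a machine with $a_v\ge1$, and this machine satisfies $0\le d_v\le D_j$.
\end{proof}

The first of the following invariants limits the total time that \Reserve wastes. The second adapts the invariant for \Greedy on cliques from~\cite{CCINSW}.

\begin{lemma}\label{lem:invariants}
For a set $J$ of classes let $M_J=\max_{j\notin J}A_j$, where the empty maximum is 0. In both models, \Reserve maintains
\begin{align}
\sum_{j=1}^kD_j&\le p-1,\label{eq:I1}\\
D(J)&\le\sum_{j\in J}\max\{\theta_j,M_J\}\quad\text{for every }J.\label{eq:I2}
\end{align}
\end{lemma}
\begin{proof}
Both inequalities hold initially. A job arrival leaves the left sides unchanged and does not decrease the right sides. We apply Lemma~\ref{lem:inv} to the difference of the two sides.

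Suppose~\eqref{eq:I1} is violated. If some class is urgent, only urgent classes run. Otherwise $D_j\le0$ for all singletons and $D_j\le1$ for all large classes, so the violation forces $D_j>0$ for every large class. In both cases Lemma~\ref{lem:rate} applies to all classes, and $\sum_jD_j'\le\sum_jy_j-1\le0$.

Suppose~\eqref{eq:I2} is violated. Then some $j\in J$ has $A_j\ge D_j>\max\{\theta_j,M_J\}$. This class is urgent and higher than all classes outside $J$. So all running classes are urgent and belong to $J$. By Lemma~\ref{lem:rate}, $D(J)$ does not increase. No class outside $J$ runs, so $M_J$ does not decrease.
\end{proof}

\begin{lemma}\label{lem:high}
At any time, let $J=\{j:A_j>1\}$, and let $q$ be the number of singletons in $J$. Then $D(J)\le\min\{|J|,\,p+qs_q\}$.
\end{lemma}
\begin{proof}
Since $M_J\le1$, invariant~\eqref{eq:I2} gives $D(J)\le|J|$.

Order the singletons by their loads $b_1\ge\dots\ge b_\mu$. Let $J_i$ consist of all large classes and the first $i$ singletons. The set $J_q$ arises from $J$ by adding large classes, whose class delays are nonnegative. So $D(J)\le D(J_q)$, and it suffices to prove
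\[
D(J_i)\le p+is_i\qquad\text{for }i=\mu,\mu-1,\dots,q.
\]
For $i=\mu$ this is~\eqref{eq:I1}. Let $q\le i<\mu$, so that $M_{J_i}=b_{i+1}\le1$. If $b_{i+1}\le s_i$, then~\eqref{eq:I2} gives $D(J_i)\le p+ib_{i+1}\le p+is_i$. Otherwise singleton $i+1$ has delay at least $b_{i+1}-1>s_i-1$. By induction and~\eqref{eq:s},
\[
D(J_i)\le D(J_{i+1})+1-s_i\le p+(i+1)s_{i+1}+1-s_i=p+is_i,
\]
as required.
\end{proof}

\begin{theorem}\label{thm:UB}
On a complete partite graph with $\mu\ge1$ singletons and $p\ge1$ large classes, \Reserve is $R(p,\mu)$-competitive in the original model and $(R(p,\mu)-\frac12)$-competitive in the flow model.
\end{theorem}
\begin{proof}
Fix a time and number the classes so that $A_1\ge\dots\ge A_k$. As $R(p,\mu)\ge f(0)\ge2$, we may assume $A_1>1$. Let $J=\{1,\dots,h\}$ and $q$ be as in Lemma~\ref{lem:high}. Put $W=D(J)$ and $N=p+q\ge h$. From $W\le h$ we get $W/h-W/N\le(N-h)/N\le H_N-H_h$. Together with $W\le p+qs_q$ and Lemma~\ref{lem:f}, this yields
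\begin{equation}\label{eq:W}
H_h+\frac Wh\le H_N+\frac WN\le f(q)\le R(p,\mu).
\end{equation}

Let $\alpha_i=(A_1+\dots+A_i)/i$. Then $\alpha_h\le1+W/h$. For $i<h$ we have $A_{i+1}>1$, so~\eqref{eq:I2} for the first $i$ classes gives $\alpha_i\le1+A_{i+1}$. Hence $(i+1)\alpha_{i+1}=i\alpha_i+A_{i+1}\ge(i+1)\alpha_i-1$, that is, $\alpha_i\le\alpha_{i+1}+1/(i+1)$. Summing and using~\eqref{eq:W}, we obtain
\begin{equation}\label{eq:alpha}
\alpha_i\le1+\frac Wh+H_h-H_i\le R(p,\mu)+1-H_i\qquad(1\le i\le h).
\end{equation}
The case $i=1$ proves the claim for the original model.

In the flow model we use that the two highest classes are tied, as observed for \Greedy in~\cite{HSS}. Indeed, while a class $j$ satisfies $A_j>\max\{1,\max_{l\ne j}A_l\}$, it runs alone at speed 1. Its height then does not rise, and the other heights do not fall. Heights have no jumps, so by Lemma~\ref{lem:inv} this situation never occurs. Thus $A_1=A_2$ and $h\ge2$, and~\eqref{eq:alpha} with $i=2$ gives $A_1\le R(p,\mu)-\frac12$.
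\end{proof}

\subsection{Lower Bound}

Fix either model and a possibly randomized $\rho$-competitive algorithm \Alg. A \emph{transversal} is a clique that contains one machine from every class.

\begin{definition}\label{def:S}
A \emph{configuration} consists of an input up to some time, a schedule \Opt for it with buffers of size 1, and a transversal $C$ such that \Opt is empty outside $C$ at that time. Its \emph{delay} is $d(C)$. Let $S$ be the supremum of the delays of all configurations.
\end{definition}

We have $0\le S\le k\rho$. For every $\eps>0$ there is a configuration of delay at least $S-\eps$ in which \Opt is entirely empty. To get one, take any configuration of delay at least $S-\eps$ and wait for $z(C)$ time units. \Opt empties its buffers, and $a(C)$ drops by at most $z(C)$.

The next lemma uses the switch between two machines of a class from Chrobak's construction, as presented in~\cite[Theorem~8]{HSS}. There the switch serves to build a starting position. By working close to the supremum $S$, we can use it as a threat in every later round as well.

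\begin{lemma}\label{lem:twin}
Consider a configuration and a machine $v\in C$ that belongs to a large class and has $z_v=1$. Then $a_v\ge1-(S-d(C))$.
\end{lemma}
\begin{proof}
Let $v'$ be another machine of the class of $v$, and let $C'=(C\setminus\{v\})\cup\{v'\}$. We have $z_{v'}=0$. Play a step on $\{v'\}$, in which \Opt runs $v$ and $v'$ and empties both. This gives a configuration with transversal $C'$. In terms of the loads before the step, the offline load on $C'$ is now $z(C)-1$, and by~\eqref{eq:step} the online load on $C'$ is at least $a(C)-a_v$. Therefore $S\ge d(C)+1-a_v$.
\end{proof}

\begin{theorem}\label{thm:LB}
On a complete $k$-partite graph with $\mu\ge1$ singletons and $p\ge1$ large classes, every randomized online algorithm has competitive ratio at least $R(p,\mu)$ in the original model. If $k\ge3$, its ratio is at least $R(p,\mu)-\frac12$ in the flow model.
\end{theorem}
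\begin{proof}
Let $\eps>0$ and $P=p(1-\eps)$. Start from a configuration with transversal $C$ in which \Opt is empty and $d(C)\ge S-\eps$. Let $L$ be the set of the $p$ machines of $C$ that belong to large classes. We construct cliques $C=C_\mu\supset C_{\mu-1}\supset\dots\supset C_0=L$, where $C_q$ consists of $L$ and $q$ singletons. At the moment $C_q$ is defined, \Opt will be empty on $C_q$ and outside $C$, and $d(C)\ge S-\eps$ will hold. Let $w_q$ be the value of $a(C_q)$ at this moment.

Given $C_q$ with $q\ge1$, play a round on $C_q$. Whichever machine \Opt leaves, $z(C)$ grows by exactly 1 and $a(C)$ by at least 1. So each choice gives a configuration of delay at least $S-\eps$. Applying Lemma~\ref{lem:twin} to the choice $v\in L$ shows that $a_v\ge1-\eps$ after the round. The online loads are the same for all choices, and hence
\begin{equation}\label{eq:L}
a(L)\ge P\quad\text{after the round.}
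\end{equation}
We actually let \Opt leave a singleton $u\in C_q\setminus L$ with smallest $a_u$, and set $C_{q-1}=C_q\setminus\{u\}$. This preserves the required properties.

We claim that $w_q\ge P+qs_q$ for $0\le q\le\mu-1$. For $q=\mu-1$ this follows from~\eqref{eq:L}. Suppose it holds for some $q\ge1$. After the round on $C_q$ we have $a(C_q)\ge w_q+1\ge P+qs_{q-1}$ by~\eqref{eq:s}. By the choice of $u$ and~\eqref{eq:L},
\[
w_{q-1}\ge a(L)+\frac{q-1}{q}\big(a(C_q)-a(L)\big)=\frac{a(L)}q+\frac{q-1}q\,a(C_q)\ge P+(q-1)s_{q-1}.
\]
This proves the claim.

We may stop at any $q\le\mu-1$ and apply Lemma~\ref{lem:finish} to $C_q$. In the original model this gives $\rho\ge f(q)-\eps$. In the flow model it gives $\rho\ge f(q)-\frac12-\eps$, provided that $p+q\ge2$. This condition only excludes $q=0$ when $p=1$. In that case $k\ge3$ implies $\mu\ge2$, so $s_0\ge1$, and $f(1)\ge f(0)$ by~\eqref{eq:diff}. Thus the maximum in~\eqref{eq:R} is attained at an admissible $q$. Letting $\eps\to0$ completes the proof.
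\end{proof}

\section{Graphs with Four Vertices}

This section concerns the original model only. We number the machines $m_1,\dots,m_4$ as in~\cite{HSS} and write $a_i,z_i,d_i$ for their loads and delays.

\subsection{$K_4-e$}

This graph has the large class $\{m_1,m_4\}$ and the singletons $m_2$ and $m_3$. Its weak ratio is $R(1,2)=2$. \Reserve needs the optimal buffer size to set its threshold, and no algorithm achieves the same ratio without this information.

\begin{theorem}\label{thm:strong}
In the original model, every randomized online algorithm has strong competitive ratio at least $19/9$ on $K_4-e$.
\end{theorem}
\begin{proof}
Let \Alg have strong ratio $2+r$. Its expected loads are at most $2+r$ on feasible inputs, so Definition~\ref{def:S} and Lemmas~\ref{lem:finish} and~\ref{lem:twin} apply with $\rho=2+r$.

Release jobs of size $1/2$ on $m_1,m_2,m_3$ at time 0, and on $m_1,m_3$ at time 1. At time $3/2$ the triangle $C=\{m_1,m_2,m_3\}$ has $a(C)\ge1$. A schedule that runs $m_1,m_3,m_1$ for half a time unit each needs buffers of size only $1/2$, even if another job of size $1/2$ reaches $m_1$ at time $3/2$. Hence $a_1\le(1+r)/2$ at that time. With buffers of size 1, however, \Opt can run $m_2$ in $[0,1/2]$ and $m_3$ in $[1/2,3/2]$, which leads to $z=(1,0,0,0)$. Lemma~\ref{lem:twin} gives $S\ge a(C)-a_1\ge(1-r)/2$.

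Now take a configuration of delay at least $S-\eps$ in which \Opt is empty. By symmetry, let its transversal be $C$. After a round on $C$ we have $a(C)\ge S+1-\eps$. Since \Opt could leave $m_1$, Lemma~\ref{lem:twin} also gives $a_1\ge1-\eps$. Say $a_2\ge a_3$, and let \Opt leave $m_3$. Then $a_1+a_2\ge(a(C)+a_1)/2\ge1+S/2-\eps$. Lemma~\ref{lem:finish} for $\{m_1,m_2\}$, with $\eps\to0$, yields $r\ge S/4\ge(1-r)/8$. Thus $r\ge1/9$.
\end{proof}

\subsection{$K_3+e$}

Here $m_1,m_2,m_3$ form the triangle and $m_4$ is adjacent only to $m_3$. The following algorithm and its ratio are due to Haas, Schmitt and van Stee. For completeness we include a short analysis, in which invariant (vi) below takes the place of their linear programs.

\medskip
\begin{algorithm}[H]
\uIf{$a_3>5/4$}{(A) run $m_3$\;}
\uElseIf{$a_4>5/4$ or $a_1+a_2>1$ or $a_3=0$}{(B) run $m_4$ and the fuller of $m_1,m_2$ (both at speed $1/2$ if they are tied)\;}
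\Else{(C) run $m_3$\;}
\caption{\textsc{PrioGreedy} for the original model~\cite{HSS}}
\end{algorithm}

\begin{theorem}[\cite{HSS}]\label{thm:pawUB}
\textsc{PrioGreedy} has competitive ratio at most $9/4$ on $K_3+e$ in the original model.
\end{theorem}
\begin{proof}
We prove a sequence of upper bounds on $d(K)$ for cliques $K$. By Lemma~\ref{lem:inv}, it suffices to check that the algorithm processes load on $K$ at total rate 1 whenever the bound is violated. Each item assumes such a violation and uses only earlier items. Note that $a_3>0$ in cases (A) and (C).
\begin{enumerate}
\item[(i)] $d_3\le5/4$. A violation puts us in case (A).
\item[(ii)] $d_3+d_4\le5/4$. By (i) we have $a_4>0$, so case (B) also processes load on this edge.
\item[(iii)] $d_4\le5/4$. We have $a_4>5/4$, and $a_3<1$ by (ii). So (B) applies.
\end{enumerate}
By (ii), $d_3>1$ implies $a_3>0$ and $a_4<5/4$. Therefore
\begin{equation}\label{eq:B}
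\text{in case (B), $d_3>1$ implies $a_1+a_2>1$.}
\end{equation}
\begin{enumerate}
\item[(iv)] $d_1+d_2+d_3\le1$. In case (B) we need $a_1+a_2>0$. Otherwise $d_3>1$, contrary to~\eqref{eq:B}.
\item[(v)] $d_1+d_2\le1$. We have $a_1+a_2>1$, and $a_3<1$ by (iv). So (B) applies.
\item[(vi)] $d_2+d_3\le3/2$. By (iv) we have $a_1<1/2$. In case (B) we need $a_2>a_1$. Otherwise $a_2<1/2$, so $a_1+a_2<1$ and $d_3>1$, contrary to~\eqref{eq:B}.
\item[(vii)] $d_2\le5/4$. We have $a_2>5/4$, and also $a_3<5/4$ by (vi) and $a_1<3/4$ by (v). So (B) applies and $m_2$ runs at speed 1.
\end{enumerate}
By symmetry $d_1\le5/4$. Hence all loads are at most $9/4$.
\end{proof}

We now show that this algorithm is optimal. Our input repeats a phase of eight steps. Steps 4--7 come from the $13/6$ construction in~\cite{HSS}. The new part is the way the triangle is filled. We keep track of the load on the pendant edge from one phase to the next and use it to force work on $m_4$. This prevents the algorithm from draining $m_3$ while load builds up on $m_1$ and $m_2$.

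\begin{theorem}\label{thm:pawLB}
In the original model, every randomized online algorithm has competitive ratio at least $9/4$ on $K_3+e$.
\end{theorem}
\begin{proof}
Suppose \Alg is $(2+r)$-competitive with $0\le r<1/4$. Since a unit job can be added to any machine on which \Opt is empty,
\begin{equation}\label{eq:threat}
a_i\le1+r\quad\text{whenever some schedule with buffers of size 1 has $z_i=0$.}
\end{equation}
Write $T=a_1+a_2+a_3$ and $E=a_3+a_4$. We say that the input has reached \emph{level} $x$ if \Opt can be empty while $T\ge x$ and $E\ge x+r$. The empty input has reached level $-r$. We show that the following phase leads from level $x$ to level
\[
x'=x+\tfrac12-2r .
\]

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cclcl}
\textbf{Step} & \textbf{Input} & \Opt runs & $z$ afterwards & Bounds for \Alg afterwards\\ \hline
1 & $(1,1,0,1)$ & $m_2,m_4$ & $(1,0,0,0)$ & $T\ge x+1$, \ $E\ge x+r$\\
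2 & $(0,0,1,1)$ & $m_3$ & $(1,0,0,1)$ & $a_2+a_3\ge x+\frac12$\\
3 & $(0,1,0,0)$ & $m_2,m_4$ & $(1,0,0,0)$ & $a_2+a_3\ge x+\frac12$\\
4 & $(0,1,1,0)$ & $m_3$ & $(1,1,0,0)$ & $E\ge a_3\ge x'+r$\\
5 & $(0,0,0,1)$ & $m_1,m_4$ & $(0,1,0,0)$ & $E\ge x'+r$\\
6 & $(0,0,0,1)$ & $m_2,m_4$ & $(0,0,0,0)$ & $E\ge x'+r$\\
7 & $(0,0,1,1)$ & $m_3$ & $(0,0,0,1)$ & $T\ge a_3\ge x'$, \ $E\ge x'+r+1$\\
8 & $(1,0,0,0)$ & $m_1,m_4$ & $(0,0,0,0)$ & $T\ge x'$, \ $E\ge x'+r$
\end{tabular}
\end{center}

Every job arrives on a machine that is empty under \Opt, so the input is feasible. The bounds after steps 1, 3, 5, 6 and 8 follow from~\eqref{eq:step} and the bounds before the step. We verify the other three rows.

\emph{Step 2.} By~\eqref{eq:step}, $T\ge x+1$ and $E\ge x+r+1$ after this step. \Opt could have run $m_4$ instead of $m_3$, so $a_4\le1+r$ by~\eqref{eq:threat}, and therefore $a_3\ge x$. The input of steps 1 and 2 is symmetric in $m_1$ and $m_2$. We may thus name these two machines so that $a_2\ge a_1$ now holds, and only then fix the schedule of \Opt for this phase. It follows that $a_2+a_3\ge(T+a_3)/2\ge x+\frac12$.

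\emph{Step 4.} By~\eqref{eq:step}, $a_2+a_3\ge x+\frac32$. \Opt could have run $m_2$ instead of $m_3$, so $a_2\le1+r$. Hence $a_3\ge x+\frac12-r=x'+r$.

\emph{Step 7.} By~\eqref{eq:step}, $E\ge x'+r+1$. \Opt could have run $m_4$ instead of $m_3$, so $a_4\le1+r$. Hence $a_3\ge x'$.

Each phase raises the level by the same positive amount $\frac12-2r$. After finitely many phases we have $T>3(2+r)$, a contradiction.
\end{proof}

Together with the known ratios of $P_4$ and of complete graphs, our theorems yield a statement about arbitrary conflict graphs.

\begin{corollary}\label{cor:class}
In the original model, the connected graphs whose (weak, deterministic) competitive ratio is less than $9/4$ are exactly the following:
\begin{itemize}
\item $K_n$ for $n\le4$, with ratio $H_n$;
\item the complete bipartite graphs with at least three vertices, and $K_{1,1,n}$ for $n\ge2$, with ratio 2.
\end{itemize}
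In particular, no graph has a ratio strictly between $25/12$ and $9/4$.
\end{corollary}
\begin{proof}
The ratio of a graph is at least that of any induced subgraph, and it equals the largest ratio of a component. The graph $K_n$ has ratio $H_n$, and complete bipartite graphs have ratio at most 2~\cite{CCINSW}. With $R(1,1)=R(1,2)=2$, this gives the stated values.

Let $G$ be connected with ratio less than $9/4$. By~\cite{HS} and Theorem~\ref{thm:pawLB}, $G$ has no induced $P_4$ or $K_3+e$. It is well known that $G$ is then complete partite. Indeed, otherwise some vertex is at distance at least 2 from both ends of an edge $uv$. By connectivity, some vertex $w$ is at distance exactly 2 from $\{u,v\}$, via a vertex $y$, and $\{u,v,y,w\}$ induces $P_4$ or $K_3+e$.

Finally, $K_5$, $K_{1,1,1,2}$ and $K_{1,2,2}$ have ratios $137/60$, $R(1,3)=9/4$ and $R(2,1)=5/2$, so none of them is an induced subgraph of $G$. This leaves only the listed graphs.
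\end{proof}

\section{Conclusions}

The weak competitive ratio of a complete partite graph depends only on how many classes are singletons and how many are larger. Asymptotically, a large class counts as much as $\mathrm{e}$ singletons, and one threshold rule is optimal in both models. The lower bound starts from a nearly largest possible delay, after which the algorithm must avoid any further waste. This approach may also help on other graphs, such as $P_5$ in the original model. We have not determined the strong ratios of complete partite graphs. Already for $K_4-e$ in the original model, the strong ratio is only known to lie between $19/9$ and $5/2$.

\end{document}
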